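# The Capacity of the Max-Log BICM Decoder in the Wideband Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized mutual information (GMI) is an achievable rate for the standard decoder of bit-interleaved coded modulation (BICM), but the largest achievable rate is unknown. We determine it at low signal-to-noise ratio (SNR), with converses that hold for all codes. For equally spaced, Gray-labeled $M$-ary pulse-amplitude modulation (PAM) with max-log L-values, we find the capacity up to $o(\mathrm{SNR}^2)$, which gives both the limiting energy per bit and the wideband slope. When the constellation points are used equally often on average, the decoder reaches the Shannon limit of $-1.59$ dB and exceeds the BICM mutual information. When the bit levels are symmetrized by random adapters, its capacity is the harmonized GMI up to $o(\mathrm{SNR}^2)$. For every one-dimensional constellation and labeling, the capacity after symmetrization is asymptotic to the harmonized GMI, and to the BICM GMI if the levels are also mixed. These first-order results follow from a nonasymptotic converse that involves only three moments of the L-values. It also shows that, for output-symmetric binary-input channels with a bounded normalized third moment, the ratio of the mismatch capacity to the GMI tends to one as the GMI tends to zero, however strong the mismatch.

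**Index Terms.** Bit-interleaved coded modulation, converse, generalized mutual information, max-log approximation, mismatch capacity, wideband regime.

## I. Introduction

A BICM receiver computes one L-value per code bit and selects the codeword with the largest correlation [2], [3]. This rule is mismatched for two reasons: it ignores the dependence between the bits of a symbol, and its L-values usually come from the max-log approximation.

Ivanov *et al.* [1] compared several information rates for this receiver. They showed that product codes achieve the harmonized GMI of [4] without any scaling of the L-values, and that symmetrization and mixing of the bit levels leave the BICM GMI unchanged. They also found that the max-log loss is largest at low SNR. All of these rates are lower bounds. It is noted in [1] that even the BICM mutual information (MI) has no clear meaning as an upper bound, and finding the largest achievable rate is posed as an open problem in [5].

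Converses for mismatched decoding are scarce. The GMI and its constant-composition refinement, the LM rate, are achievable [6], [7]. The claim in [8] that the LM rate is the capacity of every binary-input channel was refuted in [9], and errors in its proof were located in [10]. Single-letter upper bounds were derived in [11] and improved in [12], but they are not known to be tight for BICM. The low-SNR studies [13], [14] expand achievable rates only. The wideband limit of mismatched decoding was considered in [7].

In this paper, we prove converses that meet the achievable rates at low SNR. Theorem 1 bounds the capacity in terms of three moments of the L-values. It does not require a very noisy channel, and it is asymptotically tight in cases where the bound of [12] is not. As a consequence, the refuted claim of [8] holds asymptotically for weak metrics, under the moment conditions of Corollary 1.

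We then treat equally spaced Gray-labeled PAM with max-log L-values. Theorems 2 and 3 give the capacity through second order in the SNR, without and with symmetrization. The second order is needed because, in both systems, the max-log approximation costs nothing at first order. No ideal interleaver is assumed.

The converses use an auxiliary receiver that supplies a competing codeword, an idea from [11], [12]. We add three ingredients: conditioning on the extrinsic posterior of each symbol, a one-sided form of Lindeberg's replacement method (cf. [15]), and couplings obtained from Talagrand's inequality [16]. The code in Theorem 2 is an instance of refined superposition coding [17], combined with time sharing.

### A. Notation

Bits take the values $\pm1$, logarithms are natural, and rates are in nats per channel use. We write $\circ$ for the componentwise product and $|\cdot|$ for the Euclidean norm. The density of a standard Gaussian random variable $G$ is $\varphi$. The index $j\le m$ denotes a bit position and $i\le N$ a time instant.

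## II. System Model

### A. Modulator, Channel, and Demappers

A one-to-one mapper $\Phi$ takes a label $B\in\{\pm1\}^m$ to one of $M=2^m$ real points of unit average energy. At SNR $\rho=E_s/N_0$, the normalized channel output is
$$Y=\eta\,\Phi(B)+G,\qquad \eta=\sqrt{2\rho}.$$
Let $\mathcal S_{j,\pm}$ be the set of points whose $j$th bit is $\pm1$. The exact L-value is the log-likelihood ratio of $B_j$, and the max-log L-value is
$$l_j(y)=\tfrac12\min_{a\in\mathcal S_{j,-}}(y-\eta a)^2-\tfrac12\min_{a\in\mathcal S_{j,+}}(y-\eta a)^2 .$$

We consider three memoryless channels from the code bits $x\in\{\pm1\}^m$ to the decoder input $L\in\mathbb R^m$, all taken from [1].

- **Plain system.** Here $B=x$ and $L=l(Y)$.
- **Symmetrized system.** Uniform adapter bits $S$ [18] give $B=x\circ S$ and $L=S\circ l(Y)$. Thus $L=x\circ\Lambda$, where $\Lambda=B\circ l(Y)$ is independent of $x$ and $B$ is uniform.
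- **Mixed system.** In addition to the adapters, the $m$ positions are permuted uniformly at random. This permutes the entries of $\Lambda$.

Adapters and permutations are drawn independently at each channel use. The encoder and the decoder do not know them.

### B. Coding Scheme and Capacity

A code is any set $\mathcal C\subset(\{\pm1\}^m)^N$, with equiprobable codewords. The standard decoder is
$$\hat x=\arg\max_{x\in\mathcal C}\sum_{i=1}^N\langle x_i,L_i\rangle. \tag{1}$$
The capacity $C$ is the supremum of the rates achievable by (1) with vanishing average error probability. Our results hold for any tie-breaking rule.

The capacities of the three systems are $C^{\rm pl}$, $C^{\rm sym}$, and $C^{\rm mix}$. In the definition of $C^{\rm pl}$, we require that the frequency of each point, averaged over time and over the code, tend to $1/M$. This keeps the average energy equal to one. In the other two systems, the adapters ensure it.

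The bit-level GMI is
$$\mathrm{GMI}_j=\sup_{s\ge0}\mathrm E\{s\Lambda_j-\log\cosh(s\Lambda_j)\}\ \ge\ \frac{(\max\{\mathrm E\Lambda_j,0\})^2}{2\,\mathrm E\Lambda_j^2}, \tag{2}$$
where we used $\log\cosh u\le u^2/2$. The harmonized GMI is $\mathrm{GMI}^{\rm harm}=\sum_j\mathrm{GMI}_j$. The BICM GMI, $\mathrm{GMI}^{\rm bicm}$, is the same sum with one common value of $s$. By [1, Ths. 2–4],
$$C^{\rm sym}\ge \mathrm{GMI}^{\rm harm},\qquad C^{\rm mix}\ge\mathrm{GMI}^{\rm bicm}. \tag{3}$$

## III. Converse Bounds and Bit-Level Analysis

In this section, $x\mapsto L$ is any memoryless channel with finite second moments.

### A. Auxiliary Channels

Let $X^N$ be the transmitted codeword, and define
$$\Gamma=\frac1N\,\mathrm E\max_{x'\in\mathcal C}\sum_i\langle x_i'-X_i,L_i\rangle .$$
The maximum is zero when the decoder is correct, and it is always at most $2\sqrt m\sum_i|L_i|$. By the Cauchy–Schwarz inequality, $\Gamma\to0$ for every sequence of codes with vanishing error probability. We call such a sequence *reliable*.

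Give the channel a second output $Z$, with marginal law $V(z|x)$ and any joint law with $L$. For a distribution $p$ on $\{\pm1\}^m$, let $X\sim p$, let $(L,Z)$ be the outputs, and draw $X'$ from the posterior of $X$ given $Z$. Define
$$g(p)=\mathrm E\langle X'-X,L\rangle,\qquad v_j(p)=\tfrac12\mathrm{Var}_p(X_j).$$
Note that $v_j(p)$ is the probability that two independent samples from $p$ differ in position $j$.

**Lemma 1.** *Consider a reliable sequence of codes, and let $p_i$ be the law of $X_i$ given $(Z_k)_{k\ne i}$.*

*(a) $\limsup_N N^{-1}\sum_i\mathrm E\,g(p_i)\le0$.*

*(b) If $g(p)\ge c\sum_jv_j(p)$ for some $c>0$ and all $p$, then $H(X^N|Z^N)=o(N)$. The rate is then at most $I(\bar P,V)+o(1)$, where $\bar P$ is the average input distribution of the code.*

*Proof.* Draw a codeword $X'^N$ from the posterior of $X^N$ given $Z^N$. Then
$$\Gamma\ge\frac1N\sum_i\mathrm E\langle X_i'-X_i,L_i\rangle. \tag{4}$$
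Given $(Z_k)_{k\ne i}$, the symbol $X_i$ has law $p_i$, and $(L_i,Z_i)$ depends only on $X_i$. The law of $X_i'$ given $Z^N$ is proportional to $p_i(\cdot)V(Z_i|\cdot)$. The $i$th term in (4) is therefore $\mathrm E\,g(p_i)$, which proves (a).

In (b), the average conditional variance of the code bits tends to zero, and hence so does their average conditional entropy. Finally, $I(X^N;Z^N)\le NI(\bar P,V)$. ∎

### B. A Moment Bound

**Theorem 1.** *Suppose that $L=b+\mu\circ x+\sigma\circ U$, where $b,\mu\in\mathbb R^m$ and $\sigma_j>0$. The law of $U$ may depend on $x$, but for every $x$,*
$$\mathrm E[U|x]=0,\qquad \mathrm E[UU^{\mathsf T}|x]\succeq I,\qquad \mathrm E[|U|^3|x]\le\kappa .$$
*Let*
$$r_j=\frac{\max\{\mu_j,0\}}{\sigma_j},\qquad \delta=\max_j\sigma_j\cdot\max_j\frac{r_j}{\sigma_j},\qquad \varepsilon=7\sqrt m\,\kappa\,\delta^{1/3}.$$
*If $\varepsilon<1/2$, then*
$$C\le\frac1{2(1-\varepsilon)^6}\sum_{j=1}^m r_j^2 .$$

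*Proof.* See Appendix A. ∎

### C. Binary-Input Channels

For a binary input, any finite additive metric $q$ is equivalent to (1) with $L=q(+1,Y)-q(-1,Y)$.

**Corollary 1.** *Let $m=1$.*

*(a) Let $L=x\Lambda$, where $\Lambda$ has mean $\mu>0$ and variance $\sigma^2>0$. Put $r=\mu/\sigma$ and $\kappa=\mathrm E|\Lambda-\mu|^3/\sigma^3$. If $\varepsilon=7\kappa r^{1/3}<1/2$, then*
$$1\le\frac{C}{\mathrm{GMI}}\le\frac{1+r^2}{(1-\varepsilon)^6}.$$
*In particular, $C/\mathrm{GMI}\to1$ whenever $\kappa^6\,\mathrm{GMI}\to0$.*

*(b) Consider a family of channels, not necessarily symmetric, with $\mathrm E[L|x]=b+\mu x$ and $\mu>0$. Suppose that both conditional variances are $\sigma^2(1+o(1))$, that the conditional third absolute central moments are $O(\sigma^3)$, and that $\mu/\sigma\to0$. Then both $C$ and the LM rate equal $(1+o(1))\mu^2/(2\sigma^2)$.*

*Proof.* The upper bounds follow from Theorem 1. In (a), (2) gives $\mathrm{GMI}\ge r^2/(2+2r^2)$. In (b), the LM rate is achievable and is at least the GMI of the shifted L-value $L-b$ [7]. As in (2), that GMI is at least $\mu^2/(2\mathrm E(L-b)^2)$. ∎

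**Remark 1.** Let $\Lambda$ take the values $1$ and $-2$ with probabilities $2/3+\theta$ and $1/3-\theta$. Since $L$ determines $x$, the Shannon capacity is $\log2$. By Corollary 1, $C\sim9\theta^2/4$ as $\theta\downarrow0$.

The bound of [12, Th. 1] does not give this. For uniform inputs, its auxiliary output must satisfy $\mathrm E\{\mathrm E[X|Z]\,L\}\ge\mu$. By Pinsker's inequality, $I(X;Z)\ge\mu^2/(2\mathrm E\{\mathrm E[L|Z]^2\})$. Tightness would require $L$, and hence $X$, to be asymptotically a function of $Z$. This is incompatible with $I(X;Z)\to0$.

## IV. BICM Analysis

We say *Gray $M$-PAM* for the points $\pm d,\pm3d,\dots,\pm(M-1)d$ with the binary reflected Gray code, where $M\ge4$ and $d^2=3/(M^2-1)$. Let $A$ be the magnitude of a uniformly chosen point, and define
$$\alpha=(\mathrm EA)^2=\frac{3M^2}{4(M^2-1)},\qquad \nu=\mathrm{Var}(A^2)=\frac{4(M^2-4)}{5(M^2-1)},\qquad \chi=\Big(1-\frac2\pi\Big)\frac{3(M-2)^2}{4(M^2-1)}.$$

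**Theorem 2.** *For Gray $M$-PAM with max-log L-values, with $M$ fixed and the points used equally often on average,*
$$C^{\rm pl}=\rho-\Big[1+2\chi+\frac{\pi-3}{\pi-2}\,\nu\Big]\rho^2+o(\rho^2)\qquad(\rho\to0).$$

*Proof.* See Appendix C. ∎

The BICM MI is $\alpha\rho+o(\rho)$ with $\alpha<1$ [13]. It is therefore not an upper bound for the plain system, even with max-log L-values. Shaping of the constellation and the bit probabilities is known to recover the Shannon limit [14]. In Theorem 2, only the code is changed.

The MI of the constellation is $\rho-\rho^2+o(\rho^2)$ [13]. The terms in $\chi$ and $\nu$ are the second-order losses on the sign and on the magnitude, respectively. No code can remove them.

## V. L-value Processing

### A. Symmetrization

**Corollary 2.** *For any fixed one-dimensional constellation and labeling, with exact or max-log L-values, as $\rho\to0$,*
$$C^{\rm sym}=(1+o(1))\,\mathrm{GMI}^{\rm harm},\qquad C^{\rm mix}=(1+o(1))\,\mathrm{GMI}^{\rm bicm}.$$

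*Proof.* For max-log L-values, $l_j/\eta$ is uniformly within $O(\eta)$ of a fixed function $f_j$ that is linear, with nonzero slope, on each half-line. For exact L-values, let $k$ be the lowest order at which the moments of $\mathcal S_{j,+}$ and $\mathcal S_{j,-}$ differ. Then $l_j/\eta^k$ converges to a nonzero multiple $f_j$ of the $k$th Hermite polynomial, and it is dominated by $Ke^{K|y|}$ for a constant $K$.

In both cases, a rescaled $\Lambda_j$ converges in $L^3$ to $B_jf_j(G)$. These limits are centered and uncorrelated, because $B$ is uniform and independent of $G$. Theorem 1 therefore applies with $\sigma_j^2=(1-o(1))\mathrm E\Lambda_j^2$ and bounded $\kappa$.

Moreover, $\delta=O(\eta)$. For max-log L-values, the $\sigma_j$ are of the same order and $r_j=O(\eta)$. For exact L-values, $\sigma_j=O(\eta)$ and $\mu_j=\mathrm E\{l_j\tanh(l_j/2)\}\le\mathrm E\Lambda_j^2/2$. The first claim now follows from (2) and (3).

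A random permutation keeps the entries asymptotically uncorrelated and gives them a common law, whose GMI is $\mathrm{GMI}^{\rm bicm}/m$. The same argument proves the second claim. ∎

With exact L-values, both GMIs equal the BICM MI. After symmetrization, the BICM MI is thus the true limit to first order. For Gray PAM with max-log L-values, the harmonized GMI remains exact at second order.

**Theorem 3.** *For Gray $M$-PAM with max-log L-values and $M$ fixed, as $\rho\to0$,*
$$C^{\rm sym}=\mathrm{GMI}^{\rm harm}+o(\rho^2)=\alpha\rho-\Big[\alpha(2-\alpha+2\chi)-\frac{16\alpha^2}{15\pi}\Big(1-\frac{16}{M^4}\Big)\Big]\rho^2+o(\rho^2).$$

*Proof.* See Appendix D. ∎

### B. Channel Mixing

**Corollary 3.** *For Gray $M$-PAM with max-log L-values, $C^{\rm mix}=\alpha^2\rho+o(\rho)$.*

*Proof.* Use the normalization of Appendix B. There, $\sum_j\mathrm E\Lambda_j\sim\eta\sqrt\alpha$ and $\sum_j\mathrm E\Lambda_j^2\to\sum_j4^{1-j}=1/\alpha$. By (2) and Theorem 1, $C^{\rm mix}\sim(\sum_j\mathrm E\Lambda_j)^2/(2\sum_j\mathrm E\Lambda_j^2)\sim\alpha^2\rho$. ∎

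The three systems of Section II have the same BICM GMI [1]. For Gray PAM with max-log L-values, their capacities behave as $\rho$, $\alpha\rho$, and $\alpha^2\rho$. Each of the two operations therefore costs $-10\log_{10}\alpha$ dB in the wideband limit.

## VI. Numerical Examples

If $C=c_1\rho+c_2\rho^2+o(\rho^2)$, the limiting $E_b/N_0$ is $(\log2)/c_1$, and the wideband slope is proportional to $c_1^2/|c_2|$ [19]. The table evaluates the expansions above for Gray PAM with max-log L-values. Its last row gives the limits of the coefficients.

| $M$ | $C^{\rm pl}$ | $C^{\rm sym}$ | $C^{\rm mix}$ | Limiting $E_b/N_0$ in dB (plain, sym., mixed) |
|---|---|---|---|---|
| 4 | $\rho-1.225\rho^2$ | $0.800\rho-0.873\rho^2$ | $0.640\rho$ | $-1.59,\ -0.62,\ 0.35$ |
| 8 | $\rho-1.406\rho^2$ | $0.762\rho-0.984\rho^2$ | $0.580\rho$ | $-1.59,\ -0.41,\ 0.77$ |
| $\infty$ | $\rho-1.644\rho^2$ | $0.750\rho-1.155\rho^2$ | $0.563\rho$ | $-1.59,\ -0.34,\ 0.91$ |

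Gray 4-PAM is the one case in which every max-log L-value is information lossless [1, Cor. 1]. Its BICM MI is $0.8\rho-0.32\rho^2+o(\rho^2)$ [13]. By Theorem 3, the symmetrized decoder with uncorrected max-log L-values attains only 37% of the corresponding wideband slope, whatever code is used.

Consider next the second bit of Gray 4-PAM on its own. Its MI is asymptotic to $0.64\rho^2$, and by (8) below its max-log GMI is asymptotic to $0.64\rho^2/\pi$. The SNR loss thus tends to $5\log_{10}\pi=2.49$ dB. It is finite, although the curves in [1, Sec. VI] suggested otherwise.

By Corollary 1(a), no code avoids this loss on the symmetrized bit channel. Without adapters, the conditional variance is smaller by the factor $1-2/\pi$. Corollary 1(b) then gives the capacity $(0.64+o(1))\rho^2/(\pi-2)$, which is a loss of only $0.29$ dB.

## VII. Conclusions

We determined the capacity of the max-log BICM decoder for Gray PAM through second order in the SNR, with and without symmetrization. For symmetrized and mixed systems, we determined it to first order for every one-dimensional constellation and labeling. The moment bound behind the first-order results applies to mismatched decoding in general.

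The equalities are asymptotic, and the constant in Theorem 1 is not optimized. The capacity at a fixed SNR remains open, as does the second-order term for mixed systems, for other labelings, and for exact L-values.

## Appendix A: Proof of Theorem 1

By continuity, it suffices to prove the bound for positive numbers $r_j\ge\mu_j/\sigma_j$. Note that $\kappa\ge m^{3/2}$ and $r_j\le\delta\le\varepsilon^3/343$. Fix a reliable sequence of codes with rates $R_N$.

For $c>0$ and $t\in(0,1)^m$, let $\xi_1,\dots,\xi_m$ be signs that are independent given $x$, with means $t_jx_j$. Define the surrogate L-values
$$L^{c,t}=b+\mu\circ x+\sigma\circ\Theta,\qquad \Theta=c\,(\xi-t\circ x).$$
Apply (4) to the surrogate, with $Z=\xi$. Given $\xi^N$, the codewords $X^N$ and $X'^N$ have the same law, so the terms $b$ and $c\,\sigma\circ\xi$ contribute nothing. Hence
$$\Gamma(L^{c,t})\ge\sum_j\sigma_j(ct_j-r_j)V_j,\qquad V_j=\frac1N\sum_i\mathrm E\,\mathrm{Var}(X_{j,i}|\xi^N). \tag{5}$$

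### A. A Coarse Comparison

Take $c=1/(8\sqrt m\kappa)$ and $t'_j=9\sqrt m\kappa r_j\le1/2$, and call the signs $\xi'$. Then $|\Theta|\le\varrho:=1/(4\kappa)$. We claim that, given $x$, $\mathrm Ef(U)\ge\mathrm Ef(\Theta)$ for every convex $f:\mathbb R^m\to\mathbb R$.

Both vectors are centered, so we may subtract an affine function and assume $f\ge0=f(0)$. Let $f^*=f(z)$ be the maximum of $f$ on the ball of radius $\varrho$, and assume $f^*>0$. A subgradient $\gamma$ at $z$ satisfies $|\gamma|\varrho\ge\langle\gamma,z\rangle\ge f^*$. With $\theta=\gamma/|\gamma|$, this gives
$$f(u)\ge|\gamma|\big(\max\{\langle\theta,u\rangle,0\}-\varrho\big).$$
The variable $T=\langle\theta,U\rangle$ is centered, so
$$\mathrm E\max\{T,0\}=\tfrac12\mathrm E|T|\ge\frac{(\mathrm ET^2)^2}{2\,\mathrm E|T|^3}\ge2\varrho .$$
Thus $\mathrm Ef(U)\ge|\gamma|\varrho\ge f^*\ge\mathrm Ef(\Theta)$, as claimed.

The maximum in the definition of $\Gamma$ is convex in each $L_i$. Replacing one time instant at a time gives $\Gamma(L^{c,t'})\le\Gamma(L)\to0$. Since $ct_j'>r_j$, (5) implies
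$$H(X^N|\xi'^N)=o(N). \tag{6}$$

### B. A Fine Comparison

Now take $c=1-\varepsilon$ and $t_j=r_j/(1-\varepsilon)^2$. Put $h=\varepsilon/(3\sqrt m\kappa)$ and $\beta=h/\max_j\sigma_j$, and define
$$F(u_1,\dots,u_N)=\log\sum_{x'\in\mathcal C}\exp\Big(\beta\sum_i\langle x_i'-X_i,\ b+\mu\circ X_i+\sigma\circ u_i\rangle\Big).$$
Fix $X^N$ and all arguments except $u_i=u$, and call the result $f(u)$.

The Hessian of $f$ is the covariance of $\beta\,\sigma\circ x_i'$ under the normalized weights in the sum. Moving from $0$ to $u$ changes each normalized weight by a factor between $e^{-2h\sqrt m|u|}$ and $e^{2h\sqrt m|u|}$. The same bounds therefore relate $\nabla^2f(u)$ to $Q=\nabla^2f(0)$. By Taylor's formula,
$$\mathrm Ef(U)-f(0)\ge\mathrm E\Big\{U^{\mathsf T}QU\Big(\frac12-\frac{h\sqrt m|U|}3\Big)\Big\}\ge\frac{\mathrm{tr}\,Q}2\Big(1-\frac{2\varepsilon}9\Big).$$
Since $|\Theta|\le2\sqrt m$ and $\mathrm{Cov}\,\Theta\preceq(1-\varepsilon)^2I$,
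$$\mathrm Ef(\Theta)-f(0)\le\frac{\mathrm{tr}\,Q}2(1-\varepsilon)^2e^{4hm}\le\frac{\mathrm{tr}\,Q}2e^{-2\varepsilon/3}\le\frac{\mathrm{tr}\,Q}2\Big(1-\frac{2\varepsilon}9\Big).$$
Replacing one time instant at a time, we obtain
$$\beta N\,\Gamma(L^{c,t})\le\mathrm EF(\Theta^N)\le\mathrm EF(U^N)\le\beta N\,\Gamma(L)+NR_N .$$
As $ct_j-r_j\ge\varepsilon r_j$, (5) gives
$$\sum_jr_j^2V_j\le\frac{3\sqrt m\,\kappa\,\delta}{\varepsilon^2}R_N+o(1).$$

### C. Combining the Comparisons

A binary symmetric channel with output mean $tx$ has capacity at most $t^2/(2(1-t^2))$. For an input of variance $v$, bounding relative entropy by the chi-square divergence shows that its MI is at most
$$v\,t^2/(1-t^2). \tag{7}$$

Take $\xi^N$ and $\xi'^N$ independent given $X^N$. By (6),
$$NR_N\le I(X^N;\xi^N)+I(X^N;\xi'^N|\xi^N)+o(N).$$
Since $t_j^2\le\varepsilon$, the first term is at most $N\sum_jr_j^2/(2(1-\varepsilon)^5)$. By (7), the second is at most
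$$108\,m\kappa^2N\sum_jr_j^2V_j\le\tfrac{324}{343}\,\varepsilon NR_N+o(N).$$
Solving for $R_N$ proves the theorem. ∎

## Appendix B: Low-SNR Expansions for Gray PAM

In Appendices B–D, $K$ denotes a constant that depends only on $M$. We write $\mathcal O(\eta^k)$ for a function of $y$ that is bounded by $K\eta^ke^{K|y|}$. A slack parameter $\tau\in(0,1]$ is held fixed while $\eta\to0$. All estimates are uniform in the distribution $p$.

The point $(M-1-2k)d$ is labeled by the binary digits of $k\oplus\lfloor k/2\rfloor$, with $0$ read as $+1$. Then $B_1$ is the sign, and $(B_2,\dots,B_m)$ is in one-to-one correspondence with $A$. We rescale all L-values by a common factor and use $\ell_j=l_j/(\eta Md)$. Let $w_j=2^{1-j}$ and $c=(M-2)d/2$, so that $\chi=c^2(1-2/\pi)$.

**(F1)** The function $\ell_1$ is odd and increasing, and $\ell_j$ is even for $j\ge2$. All are $K$-Lipschitz. For $|y|\ge\eta Md$,
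$$\ell_1(y)=y-\eta c\,\mathrm{sgn}\,y,\qquad \ell_j(y)=w_j|y|-\eta c_j,$$
with constants $c_j$. Everywhere, $\ell_1$ and $\ell_j$ are within $K\eta$ of $y$ and $w_j|y|$, respectively. These properties follow directly from the definition of $l_j$.

**(F2)** Any two densities of the form $\varphi(y)(1+ty+\mathcal O(\eta^2))$, with the same $t=O(\eta)$, have a coupling with $L^2$ distance $O(\eta^2)$. Indeed, both have chi-square divergence $O(\eta^4)$ from $\mathcal N(t,1)$. Talagrand's inequality [16] states that the squared quadratic Wasserstein distance to a unit-variance Gaussian law is at most twice the relative entropy with respect to that law.

**(F3)** Let $e=\varphi\,(1+\mathcal O(\eta^2))$ be an even density, let $\omega=\int e\,\ell_1^2$, and let $\mu=\eta t+O(\eta^2)$ with fixed $t>0$. Since $\log\cosh u=u^2/2-u^4/12+O(u^6)$,
$$J(e,\mu):=\sup_s\Big\{s\mu-\int e\log\cosh(s\ell_1)\Big\}=\frac{\mu^2}{2\omega}+\frac{\mu^4}4+o(\eta^4).$$
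The maximizer is $s=\eta t+O(\eta^2)$. For this $s$, the *tilted channel*
$$V(z|b)=e(z)\big(1+b\tanh(s\ell_1(z))\big),\qquad b=\pm1,$$
has $\mathrm E\{b\,\ell_1(Z)\}=\mu$ and capacity $J(e,\mu)$. It also satisfies $V(z|b)=\varphi(z)(1+\eta tbz+\mathcal O(\eta^2))$.

We now expand the GMIs. By (F1),
$$\lambda:=\mathrm E\{G\ell_1(G)\}=1-\eta c\sqrt{2/\pi}+O(\eta^3),\qquad \mathrm E\ell_1(G)^2=\lambda^2+\eta^2\chi+O(\eta^3).$$
The Hermite expansion of $\varphi(y-\eta a)$ then gives
$$\mu_a:=\mathrm E\ell_1(\eta a+G)=\eta a\lambda+O(\eta^4),\qquad \omega_a:=\mathrm E\ell_1(\eta a+G)^2=\lambda^2+\eta^2(\chi+a^2)+O(\eta^3).$$
By (F3), the GMI of the sign bit at a known magnitude $a$ is
$$J_a=a^2\rho-(2\chi a^2+a^4)\rho^2+o(\rho^2).$$
Averaging $\mu_a$ and $\omega_a$ over $A$ before applying (F3) gives
$$\mathrm{GMI}_1=\alpha\rho-\alpha(2-\alpha+2\chi)\rho^2+o(\rho^2).$$

For $j\ge2$, the identity $\Phi(B)=d\sum_{k=1}^m2^{m-k}B_1\cdots B_k$ gives $\Delta_j:=\mathrm E\{B_jA^2\}=4^{2-j}\alpha$. Since $\mathrm E\{|G|(G^2-1)\}=\sqrt{2/\pi}$,
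$$\mathrm E\Lambda_j=\frac{\eta^2w_j\Delta_j}{\sqrt{2\pi}}+O(\eta^3),\qquad \mathrm E\Lambda_j^2\to w_j^2,\qquad \mathrm{GMI}_j=\frac{\Delta_j^2}\pi\rho^2+o(\rho^2). \tag{8}$$
Summing over $j$ gives the expansion of $\mathrm{GMI}^{\rm harm}$ in Theorem 3.

## Appendix C: Proof of Theorem 2

Identify each input with its point $x=ba$, where $b=\pm1$ and $a>0$. The metric is $q(x,y)=b\,\ell_1(y)+h(a,y)$, where
$$h(a,y)=\sum_{j\ge2}B_j(a)\ell_j(y)=\beta(a)|y|+O(\eta),\qquad \beta(a)=\sum_{j\ge2}w_jB_j(a).$$
For $a_k=(M-1-2k)d$, the value $\beta(a_k)$ is a decreasing affine function of $k\oplus\lfloor k/2\rfloor$. In particular, $\beta$ is one-to-one. By Appendix B, the theorem is equivalent to
$$C^{\rm pl}=\mathrm EJ_A+\frac{\nu\rho^2}{\pi-2}+o(\rho^2). \tag{9}$$

### A. Converse

Define the even densities
$$e_a(z)\propto\varphi(z)e^{\eta^2\theta_a|z|},\qquad \theta_a=\frac{a^2/\sqrt{2\pi}+\tau\beta(a)}{1-2/\pi}.$$
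Let $\omega_a'=\int e_a\ell_1^2$ and $\zeta_a=\omega_a-\omega_a'=O(\eta^2)$. Let $V(\cdot|ba)$ be the tilted channel of (F3), with even part $e_a$ and mean
$$\mu_a'=\mu_a-\tfrac12\eta a\zeta_a+\tau\eta^3 .$$
For $x>0$, couple $Y$ and $Z$ as in (F2). For $x<0$, use the reflected coupling. We write $\mathrm E_x$ for expectation given the input $x$, and we put $V_x=V(\cdot|x)$ and $V_p=\sum_xp(x)V_x$.

By definition,
$$g(p)=\sum_{x,x'}p(x)p(x')\,\mathrm E_x\Big\{\big(q(x',Y)-q(x,Y)\big)\frac{V_{x'}(Z)}{V_p(Z)}\Big\}.$$
With $Z$ in place of $Y$, this sum vanishes by antisymmetry. Subtracting that sum gives $g(p)=\frac12\sum_{x\ne x'}p(x)p(x')\Psi(x,x')$, where
$$\Psi(x,x')=\mathrm E_x\Big\{(f(Y)-f(Z))\frac{V_{x'}(Z)}{V_p(Z)}\Big\}-\mathrm E_{x'}\Big\{(f(Y)-f(Z))\frac{V_x(Z)}{V_p(Z)}\Big\}$$
and $f=q(x',\cdot)-q(x,\cdot)$. The difference $f(Y)-f(Z)$ has $L^2$ norm $O(\eta^2)$. With $\bar x$ denoting the mean of $p$,
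$$V_{x'}(z)/V_p(z)=1+\eta(x'-\bar x)z+\mathcal O(\eta^2).$$

*Different magnitudes $a\ne a'$.* Replacing the ratios by one costs $O(\eta^3)$. The odd part of $f$ contributes $O(\eta^3)$, because $\mu_a'-\mu_a=O(\eta^3)$.

The even part of $f$ is $(\beta(a')-\beta(a))|y|+O(\eta)$. The even parts of the densities of $Y$ and $Z$ differ by $\varphi\,\mathcal O(\eta^2)$, and
$$\mathrm E_x|Y|-\mathrm E_x|Z|=\eta^2\Big(\frac{a^2}{\sqrt{2\pi}}-\theta_a\Big(1-\frac2\pi\Big)\Big)+O(\eta^4)=-\tau\eta^2\beta(a)+O(\eta^4).$$
Therefore $\Psi=\tau\eta^2(\beta(a)-\beta(a'))^2+O(\eta^3)$.

*Opposite points $x=a$ and $x'=-a$.* Here $f=-2\ell_1$. Put $D=\ell_1(Y)-\ell_1(Z)$. By reflection symmetry, the terms in $\bar x$ cancel, and
$$\Psi=-4\,\mathrm E_aD+4\eta a\,\mathrm E_a\{DZ\}+O(\eta^4).$$
We have $\mathrm E_aD=\eta a\zeta_a/2-\tau\eta^3$. By (F1),
$$\mathrm E_a\{DZ\}=\mathrm E_a\{D\ell_1(Z)\}+O(\eta^3)=\tfrac12\zeta_a-\tfrac12\mathrm E_aD^2+O(\eta^3).$$
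Therefore $\Psi=4\tau\eta^3+O(\eta^4)$.

For small $\eta$, every $\Psi(x,x')$ is thus bounded below by a positive number that does not depend on $p$. By Lemma 1(b), $C^{\rm pl}\le I(A;Z)+I(B_1;Z|A)$, evaluated for uniform inputs.

Since $\mu_a'^2/\omega_a'=\mu_a^2/\omega_a+O(\tau\eta^4)+O(\eta^5)$, (F3) gives $I(B_1;Z|A)=\mathrm EJ_A+O(\tau\eta^4)+o(\eta^4)$. Given $A=a$, the output $Z$ has density $e_a$, so
$$I(A;Z)=\tfrac12\eta^4\Big(1-\frac2\pi\Big)\mathrm{Var}(\theta_A)+o(\eta^4)=\frac{\nu\rho^2}{\pi-2}+O(\tau\eta^4)+o(\eta^4).$$
Letting $\eta\to0$ and then $\tau\to0$ proves the upper bound in (9).

### B. Pairing the Magnitudes

Let $n=M/2$. We first show that, for every $t$,
$$\sum_{a:\,\beta(a)\ge t}(a^2-1)\ge0. \tag{10}$$
The sum runs over the indices $k<n$ with $k\oplus\lfloor k/2\rfloor<r$, for some integer $r$. The case $M=4$ is immediate, so let $M\ge8$.

The Gray map permutes each set $\{0,\dots,2^u-1\}$. Also, $a_k^2>27/16$ for $k<n/4$, $a_k^2>3/4$ for $k<n/2$, and $a_k^2<1$ for $k\ge n/2$. There are three cases.

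- If $r\le n/4$, all terms are positive.
- If $n/4<r\le n/2$, there are $n/4$ terms above $11/16$ and at most $n/4$ other terms, each above $-1/4$.
- If $r>n/2$, the omitted terms are negative, and the full sum is zero.

This proves (10). No magnitude has $a^2=1$, because $(M^2-1)/3\equiv5\pmod 8$ is not a square.

By (10), the measure $\max\{a^2-1,0\}/n$ stochastically dominates $\max\{1-a^2,0\}/n$ in the order given by $\beta$. The two measures have equal mass. Hence they have a coupling $\Pi(a_+,a_-)$ that is supported on pairs with $a_+>1>a_-$ and $\beta(a_+)>\beta(a_-)$.

Assign to each such pair a time segment. In it, $a_+$ occupies a fraction $\Pi(a_+,a_-)/(a_+^2-1)$ of the whole block, and $a_-$ a fraction $\Pi(a_+,a_-)/(1-a_-^2)$. Each magnitude then has overall frequency $1/n$. The mean of $A^2$ is one in every segment, so the variances of $A^2$ within the segments average to $\nu$.

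We use a product code across the segments, for which (1) decodes each segment separately. It remains to achieve $\mathrm EJ_A+\rho^2\mathrm{Var}(A^2)/(\pi-2)+o(\rho^2)$ in one segment.

### C. Coding in One Segment

Let $N$ now be the length of the segment and $P$ its distribution of magnitudes. Draw $e^{NR_0}$ magnitude sequences independently and uniformly from the type class of $P$. For each sequence and each of the two magnitudes $a$, draw an independent book of $e^{NP(a)R_a}$ uniform sign sequences for the positions that carry $a$. A codeword consists of a magnitude sequence and one entry from each of its two books.

Choose $0<R_a<J_a$, and let $s_a=\eta a+O(\eta^2)$ be the maximizer in the definition of $J_a$. For the transmitted magnitude sequence, the metric separates between the two books. Both are decoded reliably, because $R_a$ is below the corresponding GMI.

Let $T(\bar a)$ be the largest metric among the codewords of another magnitude sequence $\bar a$. For $0<s\le\min_as_a$, bound each maximum by a sum at parameter $s_a$ and apply Jensen's inequality. This gives
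$$\mathrm E\{e^{sT(\bar a)}\,|\,\bar a,Y^N\}\le\exp\Big(s\sum_i\tilde h(\bar a_i,Y_i)\Big),\qquad \tilde h(a,y)=h(a,y)+\frac{R_a+\log\cosh(s_a\ell_1(y))}{s_a}.$$
Since $R_a<J_a$, the metric of the transmitted codeword exceeds $\sum_i\tilde h(A_i,Y_i)$ with probability tending to one.

Obtain $\bar h$ from $\tilde h$ by subtracting a function of $a$ and a function of $y$, so that $\mathrm E\bar h(a,G)=0$ and $\sum_aP(a)\bar h(a,y)=0$. The subtracted terms have the same sum for all sequences of type $P$. The uniform law on the type class is at most $(N+1)^2$ times $P^N$. Markov's inequality, the union bound, and the law of large numbers now show that the magnitude sequence is decoded reliably if
$$R_0<s\,\mathrm E\bar h(A,Y)-\mathrm E\log\sum_aP(a)e^{s\bar h(a,Y)}. \tag{11}$$

We have $\bar h(a,y)=(\beta(a)-\mathrm E\beta(A))(|y|-\mathrm E|G|)+\mathcal O(\eta)$. Given $A=a$, the density of $Y$ is $\varphi(y)(1+\eta^2a^2(y^2-1)/2+\mathcal O(\eta^4))$. For $s=O(\eta^2)$, the right side of (11) is therefore
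$$\frac{s\eta^2}{\sqrt{2\pi}}\mathrm{Cov}(\beta(A),A^2)-\frac{s^2}2\Big(1-\frac2\pi\Big)\mathrm{Var}(\beta(A))+o(\eta^4).$$
In a segment, $A$ takes two values, and $\beta(A)$ and $A^2$ have correlation coefficient $+1$. Optimizing over $s$ gives $\rho^2\mathrm{Var}(A^2)/(\pi-2)+o(\rho^2)$. The optimizer is of order $\eta^2$, so it satisfies $s\le\min_as_a$ for small $\eta$.

Finally, the sign frequencies of the transmitted codeword tend to $1/2$ in probability at each magnitude. Some code in the ensemble is therefore reliable and meets the frequency constraint. This proves (9). ∎

## Appendix D: Proof of Theorem 3

By (3) and Appendix B, only the converse remains. The law of $\Lambda$ does not change if we condition on $B_1=+1$. We may therefore take
$$Y=\eta A+G,\qquad \Lambda_1=\ell_1(Y),\qquad \Lambda_j=B_j\ell_j(Y)\quad(j\ge2).$$

The proof uses two auxiliary channels. A strong one determines the codeword. A weak one has capacity close to $\mathrm{GMI}^{\rm harm}$ and determines almost all magnitude bits. We then show that the strong channel adds only $o(\rho^2)$ to the weak one.

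### A. Auxiliary Channels and Couplings

Let $e$ be the even part of the density of $Y$. Let $Y'$ be the output, for the input $+1$, of the tilted channel with even part $e$ and mean $\mathrm E\Lambda_1+\tau\eta^3$. Call its parameter $s_1$. Put $\Lambda'=\ell_1(Y')$ and $\xi_1=\mathrm{sgn}\,Y'$. Note that $\mathrm E\Lambda'^2=\mathrm E\Lambda_1^2$.

Given $Y'$, let $\xi_2,\dots,\xi_m$ be independent signs with means $\tanh(s_j|Y'|)$, where $s_j=O(\eta^2)$. The auxiliary output is $Z=(|Y'|,x\circ\xi)$. Given $|Y'|$, this consists of $m$ independent binary symmetric channels. The likelihood of an input $x'$ is proportional to $\exp\sum_jx_j'x_jH_j$, where
$$H_1=s_1\Lambda',\qquad H_j=s_j\xi_j|Y'|\quad(j\ge2).$$

We use two couplings with $\Lambda$. Put $\hat Y=G+\eta\hat A$, where $\hat A=A$ in coupling I and $\hat A=2\sqrt\alpha-A$ in coupling II. Draw $Y'$ from $\hat Y$ alone, using (F2), so that $\|Y'-\hat Y\|_2=O(\eta^2)$.

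Given $(\hat Y,Y')$, the laws of $(B_j)_{j\ge2}$ and $(\xi_j)_{j\ge2}$ are both within expected total variation $O(\eta)$ of uniform. Couple them maximally. All variables have uniformly sub-Gaussian tails. Hence, in both couplings and in every $L^r$ with $r<\infty$,
$$\Lambda_1\to G,\qquad H_1/s_1\to G,\qquad \Lambda_j\to w_jB_j|G|,\qquad H_j/s_j\to B_j|G|\quad(j\ge2).$$
In particular,
$$\mathrm E\{\Lambda_jH_k\}=s_k\big(w_j1\{j=k\}+o(1)\big)\quad(k\ge2),\qquad \mathrm E\{\Lambda_jH_1^2\}=o(\eta^2). \tag{12}$$

Let $\psi_j(h)$ be the probability that $X_j'\ne X_j$ when $X\sim p$ and $H=h$. Then
$$g(p)=-2\sum_j\mathrm E\{\Lambda_j\psi_j(H)\}.$$
Given $X$, the law of $X'$ is proportional to $p(x')\exp(-2\sum_kh_kD_k)$, where $D_k=1\{x_k'\ne X_k\}$. Direct computation gives $\psi_j(0)=v_j$ and $\partial_j\psi_j(0)=-v_j$.

Up to a constant factor, each derivative of $\psi_j$ is an average of joint cumulants of the indicators $D_k$. Such a cumulant is bounded by a constant times the mean of any one of its arguments. Therefore, for derivatives of order at most three,
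$$|\partial^\gamma\psi_j(h)|\le Ke^{2\|h\|_1}v_k\qquad\text{for }k=j\text{ and for every }k\text{ with }\gamma_k>0. \tag{13}$$

### B. The Strong Channel

Use coupling I, with $s_j=K^*\eta^2$ for $j\ge2$. The constant $K^*$ is chosen below. We first set $H_2,\dots,H_m$ to zero.

With $u=\mathrm E_pX_1$, we have $\psi_1(h_1,0)=v_1k_u(h_1)$, where
$$k_u(h)=\frac{1-\tanh h}{1-u^2\tanh^2h}=1-h+O(h^2e^{2|h|})$$
uniformly in $u$. The density of $Y'$ is $e\,(1+\tanh(s_1\ell_1))$. Hence $\mathrm E\{\Lambda'k_u(H_1)\}$ is the integral of an odd function and vanishes. Also,
$$\mathrm E\{(\Lambda_1-\Lambda')\Lambda'\}=-\tfrac12\mathrm E(\Lambda_1-\Lambda')^2=O(\eta^4).$$
It follows that
$$\mathrm E\{\Lambda_1\psi_1(H_1,0)\}=v_1\mathrm E\{(\Lambda_1-\Lambda')k_u(H_1)\}=v_1\big(-\tau\eta^3+O(\eta^4)\big).$$

For $j\ge2$, the variables $H_1$ and $\Lambda_j$ are independent given $Y$, and $\mathrm E[\Lambda_j|Y]=\mathcal O(\eta)$. By (8) and (13),
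$$\mathrm E\{\Lambda_j\psi_j(H_1,0)\}\le K_0\eta^2v_j,$$
where $K_0$ does not depend on $K^*$.

Now restore $H_2,\dots,H_m$. By (13), for every $j$,
$$\mathrm E\{\Lambda_j(\psi_j(H)-\psi_j(H_1,0))\}=\sum_{k\ge2}\Big(\partial_k\psi_j(0)\,\mathrm E\{\Lambda_jH_k\}+O(\eta^3)v_k\Big).$$
Summing over $j$ and using (12) and (13), we obtain
$$\tfrac12g(p)\ge v_1\big(\tau\eta^3-O(\eta^4)\big)+\eta^2\sum_{j\ge2}v_j\big(K^*w_j-K_0-o(1)\big).$$
Choose $K^*=(K_0+1)/w_m$, and call the resulting output $Z^*$. For small $\eta$, Lemma 1(b) gives
$$H(X^N|Z^{*N})=o(N). \tag{14}$$

### C. The Weak Channel

Use coupling II, with $s_j=\eta^2(\Delta_j/\sqrt{2\pi}+\tau)$ for $j\ge2$, and call the output $Z$. By (13),
$$\mathrm E\{\Lambda_j\psi_j(H)\}=v_j\mathrm E\Lambda_j+\sum_k\partial_k\psi_j(0)\,\mathrm E\{\Lambda_jH_k\}+\tfrac12\partial_1^2\psi_j(0)\,\mathrm E\{\Lambda_jH_1^2\}+O(\eta^3).$$
All terms are covered by (8) and (12), except those involving $\mathrm E\{\Lambda_jH_1\}$.

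For $j=1$, we have $\|\Lambda_1-\Lambda'\|_2=O(\eta)$. Therefore
$$\mathrm E\{\Lambda_1H_1\}=s_1\mathrm E\Lambda'^2+O(\eta^3)=\mathrm E\Lambda'+O(\eta^3)=\mathrm E\Lambda_1+O(\eta^3),$$
and this term cancels $v_1\mathrm E\Lambda_1$ up to $O(\eta^3)$.

For $j\ge2$, (F1) shows that
$$\eta^{-1}\big[\ell_j(G+\eta A)\,\ell_1(G+\eta\hat A)-\ell_j(G)\ell_1(G)\big]\to w_j|G|(A+\hat A)=2\sqrt\alpha\,w_j|G|$$
almost surely, with domination by $K(1+|G|)$. The limit does not depend on $A$, which is the purpose of coupling II. Since $B_j$ is centered and independent of $G$, we get $\mathrm E\{\Lambda_j\ell_1(\hat Y)\}=o(\eta)$. Replacing $\hat Y$ by $Y'$ costs $O(\eta^2)$, so $\mathrm E\{\Lambda_jH_1\}=o(\eta^2)$.

Collecting terms,
$$g(p)=2\tau\eta^2\sum_{j\ge2}w_jv_j(p)+o(\eta^2).$$
By Lemma 1(a), every reliable sequence of codes satisfies
$$\limsup_N\frac1N\sum_i\sum_{j\ge2}\mathrm E\,v_j(p_i)\le\epsilon(\eta), \tag{15}$$
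where $\epsilon(\eta)\to0$ as $\eta\to0$ and does not depend on the codes.

### D. Combining the Channels

Let $Z$ and $Z^*$ share $|Y'|$ and $x_1\xi_1$, and let their other signs be conditionally independent. By (14),
$$NR_N\le I(X^N;Z^N)+I(X^N;Z^{*N}|Z^N)+o(N).$$

The first term is at most $N$ times the sum of the capacities of the $m$ weak bit channels. By (F3) and (8), this sum is $\mathrm{GMI}^{\rm harm}+O(\tau\eta^4)+o(\eta^4)$.

For the second term, apply (7) to the additional signs. The variable $|Y_i'|$ is independent of $X^N$ and of $(Z_k)_{k\ne i}$, and conditioning does not increase the mean conditional variance. The second term is therefore at most
$$2\,\mathrm E\{\sinh^2(K^*\eta^2|Y'|)\}\sum_i\sum_{j\ge2}\mathrm E\,v_j(p_i).$$
By (15), this is at most $N\,O(\eta^4)\,\epsilon(\eta)+o(N)$.

Hence $C^{\rm sym}\le\mathrm{GMI}^{\rm harm}+O(\tau\rho^2)+o(\rho^2)$. Letting $\tau\to0$ completes the proof. ∎
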